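# Non-parametric Sequential Estimation of an Autoregression Function under Gaussian Noise with Unknown Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract:** A bounded $\beta$-Hölder map $f:\mathbb R^d\to\mathbb R^d$ is estimated at a point from one trajectory of $Y_i=f(Y_{i-1})+\delta_i$. The noise is stationary, centred and Gaussian, with an unknown spectrum, so kernel regression is in general inconsistent. We assume that the eigenvalues of the covariance matrix of $n$ consecutive noises lie between known positive multiples of $1$ and of $n^\lambda$, where $\lambda<d/(2\beta+d)$. No parametric form, spectral smoothness or mixing is required.

For known smoothness parameters, a sequential plan with mean square error at most $\varepsilon^2$ is constructed. If no non-trivial linear combination of the coordinates of $f$ is constant, its expected duration has order $\varepsilon^{-2-d/\beta}$ as $\varepsilon\to0$. This order is optimal even for independent noise. If such a combination exists, every guaranteed plan needs $\exp(c/\varepsilon^2)$ observations, for models in the interior of the class and points off one hyperplane. For a fixed sample size $n$, the minimax mean square error has exact order $1/\log n$.

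**Keywords:** Nonlinear autoregression; Coloured noise; Endogenous regressor; Sequential estimation; Guaranteed accuracy.

**Subject Classifications:** 62G08; 62L12; 62M10; 62C20.

## 1. INTRODUCTION

Let a trajectory of the autoregression

$$Y_i=f(Y_{i-1})+\delta_i,\qquad i\ge1, \tag{1.1}$$

be observed in $\mathbb R^d$. The bounded map $f$ is unknown, and so is the covariance of the stationary Gaussian noise $\Delta=(\delta_i)$. The task is to estimate $f(x^0)$ with a prescribed mean square error (MSE).

For independent or martingale difference noises the theory is well developed; see Robinson (1983), Hoffmann (1999), Delattre and Gaïffas (2011) and Arkoun and Pergamenchtchikov (2016). Politis and Vasiliev (2013) studied guaranteed accuracy under conditions that allow both correlated noise and dependence between noise and regressors. Their examples include autoregressive noise with exogenous regressors, and model (1.1) with bounded $f$ and independent noise.

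These two examples cannot be combined within their framework. It requires $\delta_i$ to have mean zero given the current and past regressors, and in (1.1) this forces the noise to be uncorrelated.

The obstacle is classical (Griliches, 1961). Correlated noise makes the regressor $Y_{i-1}$ endogenous, and (1.1) has no external input to serve as an instrument. If $f$ is linear, changing its slope merely filters the noise. The remedies known to us assume exogenous regressors (Yang, 2001; Xiao et al., 2003) or a model for the noise. Such models include parametric filters (Durbin, 1960; Linton and Mammen, 2008) and, in continuous time, fractional or exponentially correlated noise (Comte and Marie, 2019; Dieball et al., 2026). We know of no earlier convergence rate for (1.1) with both $f$ and the spectrum non-parametric.

We show that nonlinearity alone removes the obstacle. Under the assumptions of Section 2, one plan guarantees the prescribed MSE for all $f$ and all spectra. Its duration has the same order as for independent noise, unless a linear combination of the coordinates of $f$ is constant. In contrast, a fixed sample size giving the same guarantee must be exponentially large.

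The source of identification is simple. Take $d=1$, and suppose for a moment that $\delta_i+\sum_{k\ge1}\alpha_k\delta_{i-k}$ is the innovation of the noise. The conditional mean of $Y_i$ given the past is then additive, with first two components

$$f(y)-\alpha_1y\qquad\text{and}\qquad \alpha_1f(y)-\alpha_2y .$$

Their nonlinear parts have ratio $\alpha_1$, and this determines $f$. This is the common factor argument of Durbin (1960) and Sargan (1980), with the nonlinearity in place of an exogenous regressor.

The difficulty is that, for a rough spectrum, finite predictors approach the infinite one arbitrarily slowly. Three observations overcome it.

1. The prediction error of finite order $m$ is uncorrelated with bounded functions of $Y_{i-j}$, up to a term exponentially small in $m-j$, uniformly in the spectrum. The memory that matters is that of the system, not that of the noise.
2. The last few lags cannot serve as instruments. For some order $m$, found by the pigeonhole principle, their effect can be absorbed into an identification inequality.
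3. The asymptotic bias of the Nadaraya–Watson estimator is infinitely smooth. It can therefore be removed with an error below the non-parametric rate.

Section 2 lists the assumptions. Section 3 gives the sequential plan and the lower bounds, and Section 4 treats samples of fixed size. Examples and conclusions occupy Sections 5 and 6. The proofs are collected in Section 7.

## 2. PROBLEM SET-UP AND BASIC ASSUMPTIONS

The initial value $Y_0$ is an arbitrary non-random point. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix.

**Assumption (f):** The map $f$ belongs to the class $\mathcal F(\beta,L)$, $\beta>0$. That is, with $k$ the largest integer strictly below $\beta$, all partial derivatives of orders $0,\dots,k$ are bounded by $L$, and those of order $k$ are Hölder with exponent $\beta-k$ and constant $L$.

The map need not be a contraction.

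**Assumption (Δ):** The noise is a centred stationary Gaussian process. For every $n$, the covariance matrix $\Sigma_n$ of $(\delta_1,\dots,\delta_n)$ satisfies

$$\sigma_-^2I\le\Sigma_n\le\sigma_+^2n^\lambda I,\qquad 0<\sigma_-<\sigma_+,\quad 0\le\lambda<\frac d{2\beta+d}.$$

For $\lambda=0$ this says that the spectral density is bounded above and below. Positive $\lambda$ permits long memory.

The numbers $\beta,L,\sigma_\pm,\lambda$ are known. Unless stated otherwise, the positive constants $c,C$ depend only on them, on $d$ and $x^0$, and on the kernel.

We measure nonlinearity by

$$\kappa(f)=\min_{|v|=1}\ \min_{a\in\mathbb R,\ b\in\mathbb R^d}\big\{E\,(v^\top f(\xi)-a-b^\top\xi)^2\big\}^{1/2},\qquad \xi\sim N(0,\sigma_-^2I/4).$$

Since $f$ is bounded and continuous, $\kappa(f)=0$ exactly when $v^\top f$ is constant for some unit vector $v$. For $d=1$ this means that $f$ is constant. No lower bound on $\kappa(f)$ is assumed known.

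The procedure uses a small constant $\theta>0$ and a large constant $\Theta$. Both depend only on the known parameters and are fixed in Section 7.3.

**Assumption (K):** The kernel $K$ is Lipschitz, is supported in the unit ball, and has integral one. Its moments of orders $1,\dots,J$ vanish, where $J\ge\max(\beta,1/\theta)$.

We write $K_h(y)=h^{-d}K((y-x^0)/h)$.

## 3. ESTIMATION OF THE AUTOREGRESSION FUNCTION WITH GUARANTEED ACCURACY

A pilot function is selected from moment conditions of finite order. Its residuals correct the Nadaraya–Watson estimator, and its nonlinearity decides when to stop.

### 3.1. Sequential Estimation Procedure

For a sample of size $n$ put

$$\psi_n=n^{-\beta/(2\beta+d)},\qquad h=n^{-1/(2\beta+d)},\qquad \ell=\lceil\log^2n\rceil,\qquad M=\lceil n^\theta\rceil,$$

$$H=M^{-\Theta},\qquad \eta=\psi_nM^{-d-5},\qquad r=M^2(n\eta^{d/\beta})^{-1/2}.$$

Let $E_n$ denote averaging over $n/2<i\le n$. Write $\langle\xi_i,\xi_i'\rangle_n=E_n\,\xi_i\xi_i'^\top$ and $\|\xi_i\|_n^2=E_n|\xi_i|^2$.

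Let $\mathcal F_n\subset\mathcal F(\beta,L)$ be a minimal $\eta$-net in the uniform norm on $\{|y|\le\ell\}$. By the entropy bound for Hölder classes (van der Vaart and Wellner, 1996, Theorem 2.7.1),

$$\log|\mathcal F_n|\le C\ell^d\eta^{-d/\beta}.$$

Let $R$ be the least multiple of $H$ that is at least $\sqrt{\log(1/H)}$. The *cells* are the cubes of side $H$ tiling $[-R,R]^d$, together with the complement of $[-R,R]^d$. A *step function* is a function constant on each cell.

For a candidate $g$, define the residuals $\delta_i^g=Y_i-g(Y_{i-1})$.

**Definition 3.1.** A function $g\in\mathcal F_n$ is *admissible* if $|E_n\delta^g_i|\le M^2\eta$ and the following holds for every $m$ with $2\ell\le m\le M$. There are $d\times d$ matrices $a_1,\dots,a_m$, with $|a_k|\le\sqrt d\,\sigma_+/\sigma_-$, such that $\tilde e_i=\delta_i^g+\sum_{k=1}^ma_k\delta^g_{i-k}$ satisfies

$$|\langle\tilde e_i,\delta^g_{i-k}\rangle_n|\le M^2\eta,\qquad 1\le k\le m, \tag{3.1}$$

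and, for $1\le j\le m-\ell$,

$$|\langle\tilde e_i,\chi(Y_{i-j})\rangle_n|\le M^2\eta\,\|\chi(Y_{i-j})\|_n\quad\text{for all step functions }\chi, \tag{3.2}$$

$$|\langle\tilde e_i,\chi(Y_{i-j})\rangle_n|\le M^2r\,\big(\|\chi(Y_{i-j})\|_n+M^2r\big)\quad\text{for all }\chi=g'-g,\ g'\in\mathcal F_n. \tag{3.3}$$

The pilot $g_n$ is the first admissible element of $\mathcal F_n$, or zero if there is none. The estimator $\hat f_n$ is the projection of

$$\frac{E_n\,K_h(Y_{i-1})\,Y_i-E_n\,K_{1/M}(Y_{i-1})\,\delta_i^{g_n}}{E_n\,K_h(Y_{i-1})} \tag{3.4}$$

onto the ball of radius $L$. A ratio with zero denominator is read as zero. For $n$ below a sufficiently large constant $n_0$ we set $g_n=0$ and $\hat f_n=0$.

Introduce the event that nonlinearity has been detected,

$$\mathcal E_n=\{\kappa(g_n)\ge2M^{-1/6}\}.$$

**Definition 3.2.** Let $0<\varepsilon\le1$ and $C_*>0$. The duration $\tau_\varepsilon$ is the first power of two $n\ge C_*\varepsilon^{-2-d/\beta}$ at which either $\mathcal E_n$ occurs or $\log n\ge C_*\varepsilon^{-2}$. The sequential estimator is $f^*_\varepsilon=\hat f_{\tau_\varepsilon}$.

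**Theorem 3.1.** *Let Assumptions (f), (Δ) and (K) hold in model (1.1), and let $C_*$ be a sufficiently large constant. Then, for every $\varepsilon\in(0,1]$:*

1. *the accuracy is guaranteed,*
$$E|f_\varepsilon^*-f(x^0)|^2\le\varepsilon^2;$$
2. *the duration always satisfies $\tau_\varepsilon\le\exp(C/\varepsilon^2)$;*
3. *if $\kappa(f)>0$, then*
$$E\tau_\varepsilon\le C\big(\varepsilon^{-2-d/\beta}+\kappa(f)^{-6/\theta}\big).$$

The proof is in Section 7.4.

**Remark 3.1.** The constant multiplying $\varepsilon^{-2-d/\beta}$ depends neither on the particular spectrum nor on $\kappa(f)$. Weak nonlinearity adds a cost that does not grow as $\varepsilon\to0$.

### 3.2. Optimality of the Duration

Consider a plan $(\tau,f^*)$, where $\tau\ge1$ is a finite stopping time and $f^*$ is computed from $Y_0,\dots,Y_\tau$. Call it *$\varepsilon$-guaranteed* if its MSE is at most $\varepsilon^2$ for every model satisfying Assumptions (f) and (Δ).

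**Theorem 3.2.** *Let $f\in\mathcal F(\beta,L')$ with $L'<L$, and let Assumption (Δ) hold. For all sufficiently small $\varepsilon$, every $\varepsilon$-guaranteed plan has the following properties at this model.*

1. *$E\tau\ge c\,\varepsilon^{-2-d/\beta}$.*
2. *Suppose that (Δ) also holds with some $\sigma_-'>\sigma_-$ and $\sigma_+'<\sigma_+$. Let $|v|=1$, $t\ne v^\top x^0$ and $\omega=\sup_y|v^\top f(y)-t|$. Then*
$$E\tau\ge c\min\big\{(\varepsilon\omega)^{-2},\ \exp(c/\varepsilon^2)\big\}.$$

*The constant $c$ and the range of $\varepsilon$ may also depend on $L',\sigma'_\pm,v,t$ and $Y_0$.*

The proof is in Section 7.5.

**Remark 3.2.** If $\kappa(f)=0$, then $v^\top f\equiv t$ for some $v$ and $t$. Provided that $v^\top x^0\ne t$, assertion 2 applies with $\omega=0$. For the models covered by Theorem 3.2, the plan therefore attains the optimal order of $E\tau$ when $\kappa(f)>0$. Off this hyperplane it attains the optimal order of $\log E\tau$ when $\kappa(f)=0$.

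## 4. ESTIMATION FROM A SAMPLE OF FIXED SIZE

**Theorem 4.1.** *Let Assumptions (f), (Δ) and (K) hold, and let $n\ge2$. Then:*

1. *$E\big[|\hat f_n-f(x^0)|^2\,\mathbf 1_{\mathcal E_n}\big]\le C\psi_n^2$;*
2. *if $\kappa(f)\ge3n^{-\theta/6}$, then $P(\mathcal E_n^c)\le Cn^{-2}$, and hence*
$$E|\hat f_n-f(x^0)|^2\le Cn^{-2\beta/(2\beta+d)};$$
3. *in all cases, $E|\hat f_n-f(x^0)|^2\le C/\log n$;*
4. *every estimator based on $Y_0,\dots,Y_n$ has worst-case MSE at least $c/\log n$ over the models satisfying (f) and (Δ).*

Assertions 1–3 are proved in Section 7.3, and assertion 4 in Section 7.5.

**Remark 4.1.** Stopping does not remove the exponential cost in the worst case. It confines that cost to nearly degenerate maps, without prior knowledge of $\kappa(f)$.

**Remark 4.2.** Stronger memory, $d/(2\beta+d)\le\lambda<1$, is handled by running the procedure with a smaller $\beta$. Assertion 2 then gives the MSE rate $n^{-\varrho}$ for any chosen $\varrho<1-\lambda$.

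The exponent $1-\lambda$ cannot be exceeded. Adding a constant to $f$ amounts to shifting the mean of the noise. When the spectral density has a pole of order $\lambda$ at zero, the information about that mean has order $n^{1-\lambda}$ (Adenstedt, 1974).

## 5. EXAMPLES

### 5.1. Autoregressive Noise

Let $d=1$ and $\delta_i=\phi\,\delta_{i-1}+\xi_i$, where the $\xi_i$ are independent $N(0,1)$ variables and $|\phi|\le\phi_0<1$. This is the Gaussian case of the combination discussed in the Introduction. Assumption (Δ) holds with $\lambda=0$, $\sigma_-=1/2$ and $\sigma_+=(1-\phi_0)^{-1}$.

The uncorrected Nadaraya–Watson estimator fails here. For instance, when $f=0$ it converges to $\phi x^0$. Theorem 3.1 gives the optimal order of duration for every non-constant $f$. It applies equally to Gaussian ARMA noise of unknown orders that satisfies the spectral bounds.

### 5.2. Noise without Mixing

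A Gaussian process whose spectral density has a jump is not strongly mixing (Ibragimov and Rozanov, 1978, Chapter V). It satisfies (Δ) if the density is bounded above and below.

Fractional Gaussian noise with Hurst index $\mathsf H\ge1/2$ has $\lambda=2\mathsf H-1$. For $d=\beta=1$ and non-constant $f$, the expected duration is of order $\varepsilon^{-3}$ whenever $\mathsf H$ has a known upper bound below $2/3$.

### 5.3. Hidden Inputs

Let $Y_i=f(Y_{i-1})+AX_i+\xi_i$. Here $\xi$ is non-degenerate Gaussian white noise, $A$ is an unknown matrix, and $X$ is an independent, unobserved, centred stationary Gaussian process of any dimension. The lower bound in (Δ) is supplied by $\xi$. If the upper bound holds too, the theorems apply without any model for $X$.

## 6. CONCLUSION

For bounded maps with $\kappa(f)>0$, an unknown Gaussian noise spectrum satisfying (Δ) does not change the order of the sample size needed for a given accuracy. A stopping rule makes this accuracy guaranteed although $\kappa(f)$ is unknown.

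Some questions remain open. The exponent $6/\theta$ is not claimed to be sharp, although Theorem 3.2 shows that a polynomial cost of weak nonlinearity cannot be avoided. The pilot is found by exhaustive search, and the constants are not optimized. Gaussianity and the lower spectral bound are essential to the proof of Lemma 7.1.

## 7. APPENDIX

In Sections 7.1–7.3 we take $\theta<(1-\lambda)/2$ and $n\ge n_0$. Every power of $\ell$ is then eventually smaller than every positive power of $M$.

### 7.1. Auxiliary Results

Put $\sigma^2=\sigma_-^2/2$. Let $\varphi_t$ be the density of $N(0,t\sigma^2I)$, and let $\varphi=\varphi_1$. By (Δ), the noise can be realized as

$$\delta_i=\zeta_i+\sigma Z_i .$$

Here the $Z_i$ are independent standard normal vectors. The process $\zeta$ is independent of them, stationary and Gaussian, with covariance matrices between $\sigma^2I$ and $\sigma_+^2n^\lambda I$. Given $\zeta$, the sequence $(Y_i)$ is a Markov chain with transition density

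$$\varphi(y-W_i),\qquad W_i=\zeta_i+f(Y_{i-1}).$$

There is a constant $q_0\in(0,1)$ such that $\varphi(z-a)\ge q_0\varphi_{1/2}(z)$ for $|a|\le L$. By splitting (Nummelin, 1978), we may generate the chain as

$$Y_i=\zeta_i+G(Y_{i-1},\vartheta_i).$$

The $\vartheta_i$ are i.i.d. and independent of $\zeta$, and $G(\cdot,\vartheta_i)$ is constant on an event of probability $q_0$. On that event we call $i$ a *renewal*. In this realization $Z_i=(Y_i-W_i)/\sigma$ is still standard normal and independent of $\zeta$ and of the past.

Going back to the last renewal defines a stationary two-sided chain. It agrees with the observed chain from the first renewal on. The procedure uses only times $i\ge n/4$, and its error is at most $2L$. At the cost of terms $O(e^{-cn})$, we may therefore prove the upper bounds for the stationary chain.

Let $p$ be the density of $Y_i$. It is bounded, and $Y_i$ has Gaussian tails. Write $\langle\xi,\xi'\rangle=E\xi\xi'^\top$, $\|\xi\|^2=E|\xi|^2$ and $\|\chi\|=\|\chi(Y_i)\|$. In these expressions, functions and matrices chosen from the data are held fixed.

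Let

$$e_i^{(m)}=\delta_i+\sum_{k=1}^m\alpha_k^{(m)}\delta_{i-k}$$

be the error of the best linear predictor of order $m$. By (Δ), $|\alpha_k^{(m)}|\le\sqrt d\,\sigma_+/\sigma_-$.

**Lemma 7.1.** *For bounded $\chi$ and $1\le j\le m$,*
$$|\langle e_i^{(m)},\chi(Y_{i-j})\rangle|\le C\sup|\chi|\,(1-q_0)^{m-j}.$$
*In particular, the left side is at most $n^{-2}$ if $j\le m-\ell$ and $\sup|\chi|\le C$.*

*Proof.* It suffices to treat scalar $\chi$. First start the chain from zero at time $i-T$, where $T>m$. Then $\Psi=\chi(Y_{i-j})$ is a function of $\boldsymbol\delta=(\delta_{i-T+1},\dots,\delta_i)$.

The corresponding vector $\mathbf Z$ satisfies $E(\mathbf Z\mid\boldsymbol\delta)=\sigma\Sigma_T^{-1}\boldsymbol\delta$. Hence $E\boldsymbol\delta\Psi=\sigma^{-1}\Sigma_TE\mathbf Z\Psi$, which is a form of Gaussian integration by parts (cf. Novikov, 1965). It follows that

$$E\,e_i^{(m)}\Psi=\sigma^{-1}\sum_{k=0}^{T-1}\langle e_i^{(m)},\delta_{i-k}\rangle\,EZ_{i-k}\Psi .$$

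For $k=0$ the second factor vanishes. For $1\le k\le m$ the first factor vanishes.

For $k>m$ the first factor is bounded. Let $A$ be the event that a renewal occurs in $(i-k,i-j]$. Both $\mathbf 1_A$ and $\Psi\mathbf 1_A$ are functions of $\zeta$ and $(\vartheta_t)_{t>i-k}$, so they are independent of $Z_{i-k}$. Thus

$$|EZ_{i-k}\Psi|=|EZ_{i-k}\Psi\mathbf 1_{A^c}|\le C\sup|\chi|\,(1-q_0)^{k-j}.$$

Sum over $k>m$ and let $T\to\infty$. ∎

Let $\Pi$ be the orthogonal projection of $L_2(p)$ onto the step functions.

**Lemma 7.2.** *There are constants $c_1\in(0,1]$ and $C_1$, not depending on $\theta$ or $\Theta$, with the following properties.*

*(a) We have $p\ge c\varphi_{1/2}$, and every cell has probability at least $H^{C_1}$.*

*(b) If $D=\sum_k\chi_k(Y_{i-k})$ is a finite sum of square integrable terms, then $\|\chi_k-E\chi_k(Y_i)\|\le C\|D\|$ for every $k$.*

*(c) Let $\Pi w=0$. For all times $i,j$, the quantity $|\langle w(Y_i),\chi(Y_j)\rangle|$ is at most $CH^{c_1}\|w\|\,\|\chi\|$ if $\chi$ is a step function. It is at most $CH^{c_1}\|w\|$ if $\chi=f$ or $\chi(y)=y$.*

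*Proof.* For $|a|\le L$ we have

$$\varphi(z-a)\ge c\varphi_{0.9}(z),\qquad (1+|z-a|)^2\varphi(z-a)^2\le C\varphi_{0.6}(z).$$

Let $V=\operatorname{Cov}\zeta_i$. Averaging the right sides over $\zeta_i$ gives the normal densities with covariances $V+0.9\sigma^2I$ and $V+0.6\sigma^2I$. The first inequality therefore yields (a), because $R^2\le C\log(1/H)$. The two together give

$$E\big[(1+|y-W_i|)^2\varphi(y-W_i)^2\big]\big/p(y)\le Ce^{-c|y|^2}. \tag{7.1}$$

Also, $E[1/\varphi(y-W_i)\mid Y_i=y]=1/p(y)$. Jensen's inequality and (a) give $E[|y-W_i|^2\mid Y_i=y]\le C(1+|y|^2)$. Hence

$$|\nabla\log p(y)|\le C(1+|y|). \tag{7.2}$$

Let $\mathcal R$ be the σ-field generated by $\zeta$ and all $Y_j$ with $j\ne i$. The conditional density of $Y_i$ given $\mathcal R$ is

$$\pi(y)\propto\varphi(y-W_i)\,\varphi(Y_{i+1}-\zeta_{i+1}-f(y)).$$

Put $Q=\exp\{C(1+|Z_{i+1}|)\}$. This variable is independent of $W_i$ and has all moments. Since $f$ is bounded,

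$$Q^{-1}\varphi(y-W_i)\le\pi(y)\le Q\varphi(y-W_i).$$

Write $T\chi=E[\chi(Y_i)\mid\mathcal R]$ and $\mathsf k=\pi/p$. By (7.1),

$$p(y)\,E\,\mathsf k(y)^2\le Ce^{-c|y|^2}. \tag{7.3}$$

*Part (b).* By (7.3) and the Cauchy–Schwarz inequality, there is a ball $B$ of constant radius such that $\|T\chi\|\le\|\chi\|/2$ whenever $\chi$ vanishes on $B$. With probability at least $1/2$ we have $\pi\ge cp$ on $B$.

For any $\chi$, put $N=\|\chi(Y_i)-T\chi\|$. Since $N^2$ is the mean conditional variance, there is a constant $t$ with $\|(\chi-t)\mathbf 1_B\|\le CN$. The triangle inequality gives

$$N\ge\tfrac12\|(\chi-t)\mathbf 1_{B^c}\|-\|(\chi-t)\mathbf 1_B\|.$$

Therefore $\|\chi-t\|\le CN$. Apply this to $\chi_k$ at time $i-k$. All other terms of $D$ are measurable with respect to the conditioning σ-field, so $N\le\|D\|$.

*Part (c).* By (7.2) and the Hölder continuity of $f$, on a bounded cell $I$ we have

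$$\mathsf k(y)-\inf_I\mathsf k\le CH^{\beta\wedge1}(1+|y|)(1+|y-W_i|)\,Q\,\mathsf k(y).$$

Use (7.1) on the bounded cells and (7.3) on the outer cell. For a suitable $c_1$ this gives

$$E\int(\mathsf k-\Pi\mathsf k)^2p\le CH^{2(\beta\wedge1)}+Ce^{-cR^2}\le CH^{2c_1}.$$

Since $Tw=\int w(\mathsf k-\Pi\mathsf k)p$, we obtain $\|Tw\|\le CH^{c_1}\|w\|$. This settles the case $j\ne i$.

For $j=i$ the product is at most $\|w\|\,\|\chi-\Pi\chi\|$. The last factor is zero for a step function. It is at most $CH^{c_1}$ in the other two cases, after decreasing $c_1$ if necessary. ∎

The next lemma takes the place of a mixing condition. We use the following result of Chen, Dafnis and Paouris (2015, Theorem 1). Let $V_1,\dots,V_N$ be centred jointly Gaussian vectors such that $\operatorname{Var}\sum v_i^\top V_i\le q\sum\operatorname{Var}v_i^\top V_i$ for all vectors $v_i$. Then, for non-negative measurable $G_i$,

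$$E\prod_iG_i(V_i)\le\prod_i\big(EG_i(V_i)^q\big)^{1/q}. \tag{7.4}$$

**Lemma 7.3.** *Let $\mathcal G$ be a finite non-random family of real functions with $|F(y,y')|\le C(1+|y|^2+|y'|^2)$. Let $s\ge M\{(\log|\mathcal G|+n^\lambda)/n\}^{1/2}$. With probability at least $1-n^{-2}$, for all $F\in\mathcal G$ and $0\le j,k\le M+1$, the variables $F_i=F(Y_{i-j},Y_{i-k})$ satisfy*
$$|E_nF_i-EF_i|\le s(\|F_i\|+s).$$

*Proof.* By adding a dummy lag we may assume $j\ne k$. Replace $F$ by its restriction to $\mathcal B=\{|y|,|y'|\le\ell\}$, so that $|F|\le C\ell^2$. Replace $(Y_{i-j},Y_{i-k})$ by the same pair $X_i$ computed from the chain started at zero at time $i-2M$. These changes affect the averages with probability $o(n^{-2})$. They change $EF_i$ and $\|F_i\|$ by $o(1/n)$.

Let $p_i(z)$ be the density of $X_i$ given $\zeta$. It is bounded by a constant and depends only on the window $V_i=(\zeta_t)_{i-2M<t\le i}$. Put $\hat p=E_np_i$ and $\bar p=Ep_i$.

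Each time belongs to at most $2M$ windows. The covariance bounds for $\zeta$ therefore give (7.4) with $q=CMn^\lambda$. Since $Ep_i(z)^2\le C\bar p(z)$, we obtain

$$E\exp\{t(\hat p(z)-\bar p(z))\}\le\exp\{Ct^2\bar p(z)q/n\},\qquad |t|\le cn/q.$$

Consequently,

$$E\cosh(cS(z))\le C,\qquad S(z)=\frac{|\hat p(z)-\bar p(z)|}{\sqrt{\bar p(z)q/n}+q/n}. \tag{7.5}$$

The function $x\mapsto\cosh(c\sqrt x)$ is convex. By Jensen's inequality, the average of $S^2$ over $\mathcal B$ is at most $\ell^2$, except with probability $Ce^{-c\ell}$. On that event, for every bounded $G$ supported in $\mathcal B$,

$$\Big|\int G(\hat p-\bar p)\Big|\le C\ell^{2d+1}\Big(\|G(X_i)\|\sqrt{q/n}+\sup|G|\,q/n\Big).$$

With $G=F$ this controls the conditional mean of $E_nF_i$. With $G=F^2$ it gives $\int F^2\hat p\le2\|F_i\|^2+\ell^Cq/n$.

Given $\zeta$, the $X_i$ in one residue class modulo $2M$ are independent. Apply Bernstein's inequality in each class and sum the bounds by the Cauchy–Schwarz inequality. With $x=\log|\mathcal G|+\ell$, this yields

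$$\Big|E_nF_i-\int F\hat p\Big|\le C\Big(\frac{Mx}n\int F^2\hat p\Big)^{1/2}+C\ell^2\frac{Mx}n$$

for all $F\in\mathcal G$, except with probability $4Me^{-\ell}$.

The total deviation is at most $\ell^CM^{-1/2}s(\|F_i\|+s)$. A union bound over $j,k$ completes the proof. ∎

### 7.2. The Identification Inequality

The numbers $\|e_i^{(m)}\|^2$ are bounded and non-increasing in $m$. Their differences equal the squared distances between the corresponding prediction errors. Among the orders $2\ell,6\ell,10\ell,\dots$ not exceeding $M$, there is therefore an $m$ such that

$$\rho:=\|e_i^{(m-2\ell)}-e_i^{(m+2\ell)}\|\le C\sqrt{\ell/M}.$$

Fix this $m$; the procedure does not need to know it. Write $e_i=e_i^{(m)}$ and $\alpha_k=\alpha_k^{(m)}$, with $\alpha_0=I$.

For $m-\ell\le k\le m$ and $|u|\le2L$ we have

$$|\alpha_k|\le\rho/\sigma_-,\qquad |\langle e_i,u(Y_{i-k-1})\rangle|\le\rho\|u\|+n^{-2}. \tag{7.6}$$

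The first bound follows from (Δ) applied to $e_i-e_i^{(m-2\ell)}$. The second follows from Lemma 7.1 applied to $e_i^{(m+2\ell)}$.

**Lemma 7.4.** *Let $u:\mathbb R^d\to\mathbb R^d$ be measurable with $|u|\le2L$. Let $a_0=I$ and $|a_k|\le\sqrt d\,\sigma_+/\sigma_-$. Put*
$$\tilde\delta_i=\delta_i+u(Y_{i-1}),\qquad \tilde e_i=\sum_{k=0}^ma_k\tilde\delta_{i-k},\qquad D=\tilde e_i-e_i.$$
*Suppose that, for some $t\in[n^{-1/2},M^{-2}]$, all $1\le k\le m$ and all $1\le j\le m-\ell$,*
$$|Eu(Y_i)|\le t,\qquad |\langle\tilde e_i,\tilde\delta_{i-k}\rangle|\le t,\qquad |\langle\tilde e_i,u(Y_{i-j})\rangle|\le t(\|u\|+\|D\|+t). \tag{7.7}$$
*Then $u$ is within $M^{-1/5}$ of an affine map in $L_2(p)$. If, in addition, $\kappa(f)\ge M^{-1/6}$, then $\|u\|\le M^2t$.*

*Proof.* Put $b_k=a_k-\alpha_k$, $\bar b=\max_k|b_k|$ and $U_k=u(Y_{i-k-1})$. There are two expansions of $D$:

$$D=\sum_{k=1}^mb_k\tilde\delta_{i-k}+\sum_{k=0}^m\alpha_kU_k=\sum_{k=1}^mb_k\delta_{i-k}+\sum_{k=0}^ma_kU_k .$$

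In the identity $\|D\|^2=E\tilde e_i^\top D-Ee_i^\top D$, use the first expansion in the first term and the second expansion in the second term.

The products of $e_i$ with $\delta_{i-k}$ vanish. The products involving $\tilde\delta_{i-k}$, or $U_k$ with $k<m-\ell$, are bounded by (7.7) and Lemma 7.1. What remains is

$$\sum_{k=m-\ell}^m\big(E\tilde e_i^\top\alpha_kU_k-Ee_i^\top a_kU_k\big)=\sum_{k=m-\ell}^m\big(ED^\top\alpha_kU_k-Ee_i^\top b_kU_k\big).$$

Applying (7.6) to this sum, we arrive at

$$\|D\|^2\le CMt\,(\bar b+\|u\|+\|D\|+t)+C\ell\rho\,\|u\|\,(\|D\|+\bar b). \tag{7.8}$$

Next, set $b_{m+1}=0$. The second expansion reads $D=\sum_{k=1}^{m+1}\chi_k(Y_{i-k})$, where

$$\chi_1(y)=b_1y+u(y),\qquad \chi_{k+1}(y)=b_{k+1}y-b_kf(y)+a_ku(y),\quad 1\le k\le m.$$

By Lemma 7.2(b), each $\chi_k$ is within $C\|D\|$ of a constant. In particular, $u$ is within $C\|D\|$ of an affine map.

Both $\bar b$ and $\|u\|$ are bounded, so (7.8) gives

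$$\|D\|^2\le C(Mt+\ell\rho)\le C\ell^{3/2}M^{-1/2}.$$

This proves the first claim.

The formula for $\chi_{k+1}$ now shows that each $b_kf$ is within $C\|D\|$ of an affine map. Apply the definition of $\kappa=\kappa(f)$ to each row of $b_k$, using $p\ge c\varphi_{1/2}$. With $x=\|D\|/\kappa$ we get $\bar b\le Cx$. The formula for $\chi_1$ then gives $\|u\|\le t+Cx$. Thus (7.8) becomes

$$\kappa^2x^2\le CMt(x+t)+C\ell\rho\,(x+t)x .$$

If $\kappa\ge M^{-1/6}$, then $C\ell\rho\le\kappa^2/2$, and the quadratic term on the right is absorbed by the left side. Hence $x\le CMt/\kappa^2\le CM^{4/3}t$, and $\|u\|\le M^2t$. ∎

### 7.3. Proof of Theorem 4.1, Assertions 1–3

*Choice of constants.* We have $r=\psi_nM^{k_0}$ with $k_0=2+d(d+5)/(2\beta)$. Put

$$r_1=M^5r,\qquad s_0=M^2n^{(\lambda-1)/2},\qquad \Theta=(k_0+d+10)/c_1.$$

Then $H^{c_1}r_1=\eta$. Since $\lambda<d/(2\beta+d)$, both $n^{(\lambda-1)/2}$ and $\psi_n^2$ are smaller than $\psi_n$ by a power of $n$. We can therefore fix $\theta$ so small that

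$$M^{d+3}H^{-C_1}(s_0+r_1^2)\le\eta. \tag{7.9}$$

This also implies $\eta\ge n^{-1/2}$ and $r\le M^{-d-9}$.

*The good event.* Choose $f^\circ\in\mathcal F_n$ within $\eta$ of $f$ on $\{|y|\le\ell\}$. Then $\|f-f^\circ\|\le2\eta$.

Call the following functions *basic*: $1$, $y$, $f$, $f^\circ$, $M^{-d}K_{1/M}$, and the indicators of cells. Call $g'-g''$, with $g',g''\in\mathcal F_n$, a *difference*.

Apply Lemma 7.3 to products of coordinates of these functions, once with $s=s_0$ and once with $s=r$. We obtain an event $\Omega_n$ of probability at least $1-3n^{-2}$ on which all observations used satisfy $|Y_i|\le\ell$ and, at all lags up to $M+1$,

$$|\langle\chi',\chi\rangle_n-\langle\chi',\chi\rangle|\le\begin{cases}Cs_0,&\chi,\chi'\text{ basic},\\ C\ell r(\|\chi\|+r),&\chi\text{ a difference, }\chi'\text{ of either kind}.\end{cases} \tag{7.10}$$

In the second case we used that the product has $L_2$ norm at most $C\ell\|\chi\|+n^{-1}$.

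Two consequences will be needed. For a difference $\chi$,

$$\|\chi\|\le2\|\chi\|_n+C\ell r,\qquad\|\chi\|_n\le2\|\chi\|+C\ell r. \tag{7.11}$$

For a step function $\chi=\sum_I\chi_I\mathbf 1_I$, Lemma 7.2(a) and (7.9) give

$$\sum_I|\chi_I|\le H^{-C_1}\|\chi\|,\qquad \tfrac12\|\chi\|\le\|\chi\|_n\le2\|\chi\|. \tag{7.12}$$

Steps 1–3 take place on $\Omega_n$.

*Step 1: $f^\circ$ is admissible.* For each order, take the true prediction coefficients as the $a_k$. The residuals $\delta_i^{f^\circ}$ differ from $\delta_i$ by at most $\eta$. Hence $\tilde e_i$ differs from the true prediction error by at most $CM\eta$. That error is a sum of $O(M)$ basic terms with bounded coefficients.

The mean condition follows from $E\delta_i=0$ and (7.10). By the normal equations, Lemma 7.1 and (7.9)–(7.12), the left sides of (3.1), (3.2) and (3.3) are at most

$$CM\ell\eta,\qquad CM\eta\|\chi\|_n,\qquad CM\ell^2r(\|\chi\|_n+r),$$

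respectively. Thus $f^\circ$ is admissible, and so $g_n$ is admissible too.

*Step 2: a first bound for the pilot.* Put $u=f-g_n$ and $u^\circ=f^\circ-g_n$. Take the matrices $a_k$ that Definition 3.1 supplies for the order $m$ of Section 7.2. Then $\delta_i^{g_n}=\tilde\delta_i$ in the notation of Lemma 7.4.

We verify (7.7) with $t=M^3r$. The first two conditions follow from admissibility and (7.10). By (3.3), (7.10) and (7.11),

$$|\langle\tilde e_i,u^\circ(Y_{i-j})\rangle|\le3M^2r(\|u^\circ\|+M^2r).$$

Writing $\tilde e_i=e_i+D$ and using Lemma 7.1, we also have

$$|\langle\tilde e_i,(u-u^\circ)(Y_{i-j})\rangle|\le n^{-2}+2\eta\|D\|.$$

These two bounds give the third condition.

By Lemma 7.4, $u$ is within $M^{-1/5}$ of an affine map. Therefore

$$|\kappa(g_n)-\kappa(f)|\le CM^{-1/5}.$$

If $\kappa(f)\ge3n^{-\theta/6}$, it follows that $\Omega_n\subset\mathcal E_n$. This is the probability bound in assertion 2.

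Conversely, on $\Omega_n\cap\mathcal E_n$ we have $\kappa(f)\ge M^{-1/6}$. Lemma 7.4 then gives $\|u\|\le r_1$.

*Step 3: the coarse part of the error is smaller.* Work on $\Omega_n\cap\mathcal E_n$. Now $\|u^\circ\|\le2r_1$. Every deviation in (7.10) that involves only basic functions and $u^\circ$ is thus at most $C(s_0+r_1^2)$.

Admissibility, (7.9) and (7.12) give the sharper bounds

$$|Eu(Y_i)|\le2M^2\eta,\qquad|\langle\tilde e_i,\tilde\delta_{i-k}\rangle|\le2M^2\eta,\qquad |\langle\tilde e_i,\chi(Y_{i-j})\rangle|\le3M^2\eta\|\chi\|, \tag{7.13}$$

where $\chi$ is any step function.

Put $v=\Pi u$ and $w=u-v$. Then $|v|\le2L$, $\|w\|\le r_1$ and $Ev(Y_i)=Eu(Y_i)$. Replace $u$ by $v$ in $\tilde\delta$ and $\tilde e$, keeping the same $a_k$.

By Lemma 7.2(c), the second product in (7.13) changes by at most $CM(H^{c_1}r_1+r_1^2)\le CM\eta$. The third, with $\chi=v$, changes by at most $CM\eta\|v\|$.

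Hence $v$ satisfies (7.7) with $t=M^3\eta$. A second application of Lemma 7.4 gives $\|v\|\le M^5\eta$.

The function $K_{1/M}$ is bounded by $CM^d$ and has Lipschitz constant at most $CM^{d+1}$. It vanishes on the outer cell. Since $w$ is orthogonal to step functions,

$$\Big|\int K_{1/M}\,u\,p\Big|\le CM^d\|v\|+CM^{d+1}H\|w\|\le CM^{d+5}\eta=C\psi_n. \tag{7.14}$$

*Step 4: the kernel terms.* Put $\Gamma(y)=E[\zeta_i\varphi(y-W_{i-1})]$. For bounded $\chi$,

$$E\chi(Y_{i-1})\delta_i=\int\chi\Gamma .$$

Both $p$ and $\Gamma$ have bounded derivatives of every order. Assumption (K) therefore gives

$$EK_h(Y_{i-1})=p(x^0)+O(\psi_n),\qquad EK_h(Y_{i-1})Y_i=(fp+\Gamma)(x^0)+O(\psi_n),$$

$$EK_{1/M}(Y_{i-1})\delta_i=\Gamma(x^0)+O(n^{-1}).$$

Combining the last relation with (7.9), (7.10) and (7.14), we find

$$|E_nK_{1/M}(Y_{i-1})\delta_i^{g_n}-\Gamma(x^0)|\le C\psi_n\quad\text{on }\Omega_n\cap\mathcal E_n. \tag{7.15}$$

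We next bound the variances of the other two averages in (3.4). Let $\xi_i$ be $K_h(Y_{i-1})$ or a coordinate of $K_h(Y_{i-1})Y_i$, multiplied by $\mathbf 1\{|Y_i|\le\ell\}$. This truncation has an $L_2$ effect of $o(1/n)$.

Conditional densities are bounded. Hence $E\xi_i^2\le Ch^{-d}$, and the conditional mean of $|\xi_j|$ given $\zeta$ and $(Y_t)_{t\le j-2}$ is at most $C\ell$. By the renewal property,

$$|\operatorname{Cov}(\xi_i,\xi_j\mid\zeta)|\le C\ell^2(1-q_0)^{j-i-2},\qquad j\ge i+2.$$

Thus $E\operatorname{Var}(E_n\xi_i\mid\zeta)\le C(h^{-d}+\ell^2)/n\le C\psi_n^2$.

In the notation of Lemma 7.3, $E(E_n\xi_i\mid\zeta)=\int G\hat p+o(1/n)$ uniformly in $\zeta$, where $\int|G|\le C\ell^{d+1}$. By (7.5) and Minkowski's inequality, its standard deviation is at most $C\ell^{d+1}\sqrt{q/n}\le\psi_n$. Both variances are therefore $O(\psi_n^2)$.

Let $N_n$ and $D_n$ be the numerator and denominator of (3.4). Since $p(x^0)\ge c$ and the estimator is projected onto a ball containing $f(x^0)$,

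$$|\hat f_n-f(x^0)|\le C\big(|N_n-(fp)(x^0)|+|D_n-p(x^0)|\big). \tag{7.16}$$

Off $\Omega_n$ the error is at most $2L$. This proves assertion 1 and completes assertion 2.

*Step 5: the uniform bound.* On $\Omega_n$, whatever the value of $\kappa(f)$, Step 2 gives $|Eu(Y_i)|\le M^3r$ and an affine map $A$ with $\|u-A\|\le M^{-1/5}$.

The coefficients of $A$ are bounded, so $u-A$ is uniformly Hölder on unit balls. Since $p\ge c\varphi_{1/2}$, it follows that $|u-A|\le n^{-c}$ on the ball $\{|y|\le c\sqrt{\log n}\}$.

Because $|u|\le2L$, the linear part of $A$ has norm at most $C/\sqrt{\log n}$. Also $|EA(Y_i)|\le2M^{-1/5}$. Hence $|u|\le C/\sqrt{\log n}$ on the unit ball around $x^0$.

By (7.10), the sampling error in (7.15) is at most $CM^d\ell r\le1/M$. So (7.15) holds on all of $\Omega_n$ with $C/\sqrt{\log n}$ on its right side. Assertion 3 now follows from (7.16). ∎

### 7.4. Proof of Theorem 3.1

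Let $n_1$ be the first power of two that is at least $C_*\varepsilon^{-2-d/\beta}$. Let $N$ be the first power of two with $N\ge n_1$ and $\log N\ge C_*\varepsilon^{-2}$. Then $\tau_\varepsilon\le N\le\exp(C/\varepsilon^2)$.

The sums below run over powers of two. By assertions 1 and 3 of Theorem 4.1,

$$E|f^*_\varepsilon-f(x^0)|^2\le\sum_{n\ge n_1}E\big[|\hat f_n-f(x^0)|^2\mathbf 1_{\mathcal E_n}\big]+E|\hat f_N-f(x^0)|^2\le C\psi_{n_1}^2+\frac C{\log N}.$$

This is at most $\varepsilon^2$ when $C_*$ is large enough.

Let $n_2\ge n_1$ be the first power of two with $3n_2^{-\theta/6}\le\kappa(f)$. By assertion 2 of Theorem 4.1,

$$E\tau_\varepsilon\le n_2+\sum_{n\ge n_2}nP(\mathcal E_n^c)\le n_2+C.$$

The stated bound follows. ∎

### 7.5. Proof of Theorem 3.2 and of Theorem 4.1, Assertion 4

We begin with two facts.

First, put $n=\lceil4E\tau\rceil\le5E\tau$, assuming that $E\tau$ is finite. Consider another model in the class whose map $\tilde f$ satisfies $|\tilde f(x^0)-f(x^0)|=8\varepsilon$. The event

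$$\{\tau\le n,\ |f^*-f(x^0)|<4\varepsilon\}$$

has probability at least $11/16$ under the first model and at most $1/16$ under the second. The two laws of $(Y_1,\dots,Y_n)$ must therefore be at total variation distance at least $5/8$.

Second, add to the right side of (1.1) bounded terms $B_i=B_i(Y_0,\dots,Y_{i-1})$. The map from noises to observations has unit Jacobian. Also,

$$E\,\mathbf B^\top\Sigma_n^{-1}\boldsymbol\delta=\sigma^{-1}\sum_iEB_i^\top Z_i=0.$$

The Kullback–Leibler divergence of the perturbed law from the unperturbed one is thus

$$\tfrac12E\,\mathbf B^\top\Sigma_n^{-1}\mathbf B\le\frac1{2\sigma_-^2}\sum_{i\le n}E|B_i|^2. \tag{7.17}$$

*Assertion 1 of Theorem 3.2.* Keep the noise, and add to $f$ a smooth bump centred at $x^0$, of height $8\varepsilon$ and width $C\varepsilon^{1/\beta}$. For large $C$ and small $\varepsilon$, the new map lies in $\mathcal F(\beta,L)$.

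The $Y_i$ with $i\ge1$ have bounded densities, so (7.17) is at most $C\varepsilon^2(1+n\varepsilon^{d/\beta})$. Pinsker's inequality gives $n\ge c\varepsilon^{-2-d/\beta}$.

*Assertion 2 of Theorem 3.2.* Put $a=8\varepsilon/|v^\top x^0-t|$ and $R_a=c/a$. Let $\Phi$ be a smooth compactly supported function with $\Phi(z)=z$ on $[-1,1]$. Define

$$u(y)=aR_a\,\Phi\Big(\frac{v^\top y-t}{R_a}\Big)v,\qquad \tilde f=f-u,\qquad \tilde\delta_i=\delta_i+a\,vv^\top\delta_{i-1}.$$

For small $c$ and $\varepsilon$, the map $\tilde f$ satisfies (f), the noise $\tilde\delta$ satisfies (Δ), and $|u(x^0)|=8\varepsilon$.

Except with probability $Cn\exp(-c/\varepsilon^2)$, we have $|v^\top Y_i-t|\le R_a$ for all $1\le i\le n$. On this event the original trajectory solves

$$Y_i=\tilde f(Y_{i-1})+B_i+\xi_i,\qquad 1\le i\le n.$$

Here $B_1=0$ and $\xi_1=\delta_1+u(Y_0)$, while for $i\ge2$,

$$B_i=a\,(v^\top f(Y_{i-2})-t)\,v,\qquad\xi_i=\tilde\delta_i.$$

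The Gaussian vectors $(\xi_i)_{i\le n}$ and $(\tilde\delta_i)_{i\le n}$ differ only in their first entries, by $O(a)$ in $L_2$. Condition on the other entries. The conditional means of the first entries then differ by $O(a)$ in $L_2$. Their conditional covariances differ by $O(a)$, and that of $\tilde\delta_1$ is at least $\sigma_-^2I$. The two vectors are therefore at total variation distance $O(a)$.

Finally, $|B_i|\le a\omega$, so (7.17) bounds the effect of removing the $B_i$. Altogether,

$$\tfrac58\le Cn\exp(-c/\varepsilon^2)+C\varepsilon+C\varepsilon\omega\sqrt n .$$

For small $\varepsilon$ this gives the required bound.

*Assertion 4 of Theorem 4.1.* Take a constant map $f$ with $|f|<L$ and $f\ne x^0$. Take white noise with variance strictly between $\sigma_-^2$ and $\sigma_+^2$. Assertion 2 of Theorem 3.2 applies with $\omega=0$ and $\tau\equiv n$.

A worst-case MSE of at most $\varepsilon^2$, with $\varepsilon$ small, thus forces $n\ge c\exp(c/\varepsilon^2)$. Hence the worst-case MSE is at least $c/\log n$. ∎
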